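# A Vanishing Gap for Symmetric Interference Channels with Scheduled Half-Duplex Source Cooperation and Separated Link Strengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric Gaussian interference channel whose half-duplex sources cooperate in band, following a schedule fixed in advance. Wu, Prabhakaran, Viswanath and Wang placed its sum capacity in an interval of 24 bits. Our main result is a formula whose error tends to zero at high SNR and INR, provided that the direct, cross and cooperation links have strengths of different orders and that SNR and INR² have different orders. For $\mathsf{INR}=\mathsf{SNR}^\alpha$ and $\mathsf{CNR}=\mathsf{SNR}^\beta$, it gives the constant term of the sum capacity in closed form for all positive $(\alpha,\beta)$ outside finitely many lines. Without any separation assumption, the same codes are within 4.2 bits of the sum capacity.

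## I. Introduction

A wireless transmitter that pauses to listen can learn part of its neighbor's message, and can then help to cancel it or to relay it. The pause costs channel uses. We ask how much is gained on balance in the two-user model of Wu, Prabhakaran, Viswanath and Wang [16], which has two features:

- *In-band cooperation.* The sources hear each other only through the signals that also reach the destinations.
- *Half-duplex operation.* A source is silent while it listens.

Earlier answers are accurate up to a constant. Without cooperation, the capacity region is known within one bit per user [6]. Constant gaps are also known for the sum capacity with reciprocal full-duplex cooperation [12] and for the capacity region with conferencing sources [13]. For half-duplex sources, Peng and Rajan [11] gave inner and outer bounds. The main theorem of [16] determines the symmetric sum capacity within 24 bits, four of which allow for message-dependent switching. Cardone et al. [3] obtained about 8.5 bits when only one source listens.

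These results identify the coefficient of $\log\mathsf{SNR}$ but not the constant term. For the channel without cooperation, that term is studied in [6] and by Nam [10]. We know of no earlier determination of it in the regimes where half-duplex cooperation increases the degrees of freedom.

We prove two results, both for symmetric gains and fixed schedules.

- The main result determines the sum capacity up to $o(1)$ when the link strengths separate. The constant term is a power-control gain minus a binary entropy, which is the price of imperfect interference cancellation.
- A companion result gives a gap of 4.2 bits for all gains.

The coding scheme starts from the virtual channel of [16], which adds zero-forced shared messages to the Han–Kobayashi scheme [8]. We replace superposition in the listening modes by partial decode-and-forward [5] with backward decoding [15]. Under strong interference, each source also repeats the other's previous codeword, and each destination cancels interference by combining two observations. This step is related to successive relaying [7] and interference neutralization [9].

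The converse uses Costa's concavity of entropy power [4] to extract a residual interference level from an arbitrary code. Similar comparisons with superposition codes appear in [1], [2]. Under weak interference we combine this with the genie of [6] and a genie of Nam's change-of-interference type [10]. Under strong interference we apply it to the pair of observations that a destination makes in the two listening modes.

Sections II and III give the model and the results. Section IV describes the codes. Section V divides the main theorem into two bounds, whose proofs are in the appendices.

## II. Problem Statement

Sources 1 and 2 send independent uniform messages to destinations 3 and 4, respectively. Put $x=\mathsf{SNR}>0$, $y=\mathsf{INR}>0$ and $z=\mathsf{CNR}$. After phase rotations, the destinations observe

$$Y_3=\sqrt x\,e^{j\theta/2}X_1+\sqrt y\,X_2+Z_3,\qquad Y_4=\sqrt y\,X_1+\sqrt x\,e^{j\theta/2}X_2+Z_4 .$$

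Each slot is in one of three modes.

- In mode A both sources transmit, and neither hears anything.
- In mode B, $X_2=0$ and source 2 observes $Y_2=\sqrt zX_1+Z_2$.
- In mode C, $X_1=0$ and source 1 observes $Y_1=\sqrt zX_2+Z_1$.

All noises are independent $\mathcal{CN}(0,1)$. Each source has unit average power. It encodes causally from its message, its observations and private randomness.

As in the definition of a codebook in [16, Sec. II-A], the mode of every slot is fixed in advance. Message-dependent switching is not considered. The sum capacity is denoted by $C_{\rm sum}$.

Logarithms are binary, $\mathsf c(t)=\log(1+t)$, and $H_2$ is the binary entropy. We write

$$S=x+y,\qquad w=\max(x,z),\qquad \Delta=x^2+y^2-2xy\cos\theta,\qquad g=\Delta/S .$$

Note that $(x-y)^2\le\Delta\le S^2$.

A tuple $(a,b,P,Q)$ is *admissible* if $a,b\ge0$, $P,Q>0$, $a+2b=1$ and $aP+bQ\le1$. Here $a$ is the fraction of slots in mode A, and $b$ is the fraction in each of modes B and C. A source uses power $P$ in mode A and power $Q$ when it transmits alone.

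## III. Results

### A. The Vanishing Gap

Let $s>0$. For $x>y$, define

$$\begin{aligned}
u_2&=a\log\frac{x^2Ps}{y(1+s)^2}+b\log(xwQ^2),\\
u_3&=2a\log\frac{\max(yP,\;xs/y)}{1+s}+2b\log(wQ),\\
u_4&=2a\log\frac{xP}{1+s}+2b\log(xQ).
\end{aligned}$$

For $x<y$, define instead

$$\begin{aligned}
u_1&=2a\log(xP)+2b\log(wQ),\\
u_2&=a\log(yP)+b\log\Big(xQ^2\max\Big(y,\frac{zs}{1+s}\Big)\Big),\\
u_4&=2a\log(yP)+2b\log\frac{yQ}{1+s}.
\end{aligned}$$

The indices match the corresponding bounds of [16]. In each case, let $\Phi$ be the supremum of $\min_j u_j$ over admissible tuples and $s>0$.

**Theorem III.1.** *For every $\varepsilon>0$ there is a $\Lambda$ with the following property. Suppose that $x,y\ge\Lambda$, $z>0$, and none of the ratios $x/y$, $x/z$, $y/z$, $x/y^2$ lies in $(1/\Lambda,\Lambda)$. Then, for every $\theta$,*

$$|C_{\rm sum}-\Phi|\le\varepsilon .$$

To evaluate $\Phi$, set

$$\beta_0(\alpha)=\begin{cases}2\max(\alpha,1-\alpha),&\alpha<2/3,\\ 3-2\alpha,&2/3\le\alpha<1,\\ \min(2\alpha-1,2),&\alpha>1.\end{cases}$$

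**Corollary III.1.** *Let $y=x^\alpha$ and $z=x^\beta$, with $\alpha,\beta>0$ fixed and $\alpha\notin\{1/2,1\}$. Let $x\to\infty$.*

1. *If $\beta<\beta_0(\alpha)$, then $C_{\rm sum}=d\log x+k+o(1)$, where $d=\min\{2,\max(2\alpha,2-2\alpha),\max(\alpha,2-\alpha)\}$. Here $k=-2$ for $2/3\le\alpha<1$, and $k=0$ otherwise.*
2. *If $2<\beta<(\alpha+1)/2$, then $C_{\rm sum}=\log z+1+o(1)$.*
3. *In each region of the table, determine $a,b$ from $b/a$ and $a+2b=1$, and put $\chi=a(1-\mu)+b$. Then*

$$C_{\rm sum}=d\log x+2a(1-\mu)\log(1-\mu)-2\chi\log\chi-\Pi+o(1).$$

| | Region | $b/a$ | $\mu$ | $d$ | $\Pi$ |
|---|---|---|---|---|---|
| I | $\alpha<\frac12,\ \beta>2-2\alpha$; or $\frac12<\alpha<1,\ \beta>3-2\alpha$ | $\frac{\alpha}{\beta-1}$ | $\frac1{\beta+2\alpha-1}$ | $2(a+b)$ | $2aH_2(\mu)$ |
| II | $\frac12<\alpha<\frac23,\ 2\alpha<\beta<3-2\alpha$ | $\frac{2-3\alpha}{\beta-1}$ | $\frac{\beta-2\alpha}{\beta+3-6\alpha}$ | $2(a\alpha+b\beta)$ | $2aH_2(\mu)$ |
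| III | $\alpha>1,\ \beta>2\alpha-1$ | $\frac{\alpha}{\beta+1-2\alpha}$ | $\frac{\alpha}{\beta+1}$ | $2\alpha(a+b)$ | $2b(1-\mu)H_2(\frac{\mu}{1-\mu})$ |
| IV | $\alpha>2,\ \max(2,\frac{\alpha+1}2)<\beta<2\alpha-1,\ \beta\ne\alpha$ | $\frac{\alpha-2}{2\beta-1-\max(\alpha,\beta)}$ | $\frac{\beta-2}{2\alpha+2\beta-5-\max(\alpha,\beta)}$ | $2(a+b\beta)$ | $0$ |

The coefficients $d$ are the generalized degrees of freedom already determined by [16]. Part 1 shows that below the threshold $\beta_0$, cooperation does not even improve the constant term. As an example of part 3, $\alpha=2$ and $\beta=5$ give $C_{\rm sum}=\frac83\log x+0.237\ldots+o(1)$.

### B. Arbitrary Gains

Theorem III.1 does not apply when one of its four ratios is of order one. The next result does. Let $\overline C$ be the supremum of $\min_jv_j$ over admissible tuples, where

$$\begin{aligned}
v_1&=2a\,\mathsf c(xP)+2b\,\mathsf c((x+z)Q),\\
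v_2&=a\big[\mathsf c(2SP)+(\mathsf c(xP)-\mathsf c(yP))^+\big]+b\big[\mathsf c(xQ)+\mathsf c((S+z)Q)\big],\\
v_3&=2a\,\mathsf c\Big(yP+\frac{xP}{1+yP}\Big)+2b\,\mathsf c((S+z)Q),\\
v_4&=a\,\mathsf c(4SP+\Delta P^2)+2b\,\mathsf c(SQ).
\end{aligned}$$

These are slightly tightened forms of the four outer bounds of [16].

**Theorem III.2.** *For all $x,y>0$, $z\ge0$ and $\theta$, we have $\overline C-4.2\le C_{\rm sum}\le\overline C$.*

## IV. Achievability

Fix an admissible tuple. All codebooks are independent and Gaussian. Arbitrarily small back-offs in rate and power are suppressed.

### A. The Virtual Channel

In mode A, each user has three messages: a private one, a public one, and a shared one that both sources know. Their powers satisfy $p+P_W+P_V\le P$. The shared codewords use the beams

$$(\sqrt xe^{j\theta/2},-\sqrt y)/\sqrt S\qquad\text{and}\qquad(-\sqrt y,\sqrt xe^{j\theta/2})/\sqrt S .$$

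Together the beams draw power $P_V$ from each source. Each reaches its own destination with power $gP_V$ and vanishes at the other.

Put $m=\min(x,y)$, $N=1+yp$ and $M=1+Sp$. A destination first decodes its shared message and both public messages, treating the private signals as noise. The multiple-access conditions on the public rate $R_W$ and the shared rate $R_V$ are

$$\begin{gathered}
R_W\le\mathsf c\Big(\frac{mP_W}M\Big),\qquad 2R_W\le\mathsf c\Big(\frac{SP_W}M\Big),\qquad R_V\le\mathsf c\Big(\frac{gP_V}M\Big),\\
R_V+R_W\le\mathsf c\Big(\frac{gP_V+mP_W}M\Big),\qquad R_V+2R_W\le\mathsf c\Big(\frac{gP_V+SP_W}M\Big).
\end{gathered}\tag{1}$$

It then decodes its private message at rate $r=\log(M/N)$.

Call a triple $(T_0,T_1,T_2)$ *supported* if, for every $\Gamma\ge0$, some choice of powers and nonnegative rates satisfies (1), $R_V\le\Gamma$, and

$$2(r+R_W+R_V)\ge\min\{T_0,\;T_1+\Gamma,\;T_2+2\Gamma\}.$$

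### B. Sharing and Forwarding

For $q,q'\ge0$ with $q+q'\le Q$, define

$$(\rho_0,\sigma_0)=(\mathsf c(xQ),\mathsf c(wQ)),\qquad(\rho_1,\sigma_1)=\left(\mathsf c\Big(\frac{yq'}{1+yq/(1+xq')}\Big),\ \mathsf c(zq)\right).$$

**Theorem IV.1.** *If $(T_0,T_1,T_2)$ is supported, then*

$$C_{\rm sum}\ge\min\{aT_0+2b\rho_0,\;aT_1+b(\rho_0+\sigma_0),\;aT_2+2b\sigma_0\}.\tag2$$

*If also $z\ge x$, $T_1\le T_0$ and $2T_1\le T_0+T_2$, then*

$$C_{\rm sum}\ge\min\Big\{aT_0+2b\rho_1,\;aT_1+b\min_{i=0,1}(\rho_i+\sigma_i),\;aT_2+2b\sigma_0\Big\}.\tag3$$

*Proof.* We use many blocks, each running through modes B, C and A. In block $k$, source $i$ has a unit-power codeword $\xi_{i,k}$ for the mode in which it transmits alone. This codeword is indexed by a direct message and by the shared message of mode A. Their rates per slot of the block are $b\rho$ and $aR_V$. The destination learns the shared message in mode A, so from $\xi_{i,k}$ it needs only the direct message.

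There are two ways to send the codeword.

The first is to send $\sqrt Q\,\xi_{i,k}$. The destination resolves $\rho_0$ bits per use. If $z\ge x$, the other source decodes up to $\sigma_0$ bits per use. If $z<x$, then $\sigma_0=\rho_0$ and nothing is shared.

In the second, source 1 sends $\sqrt q\,\xi_{1,k}+\sqrt{q'}\,\xi_{2,k-1}$, and source 2 acts symmetrically. The listener removes its own old codeword and decodes up to $\sigma_1$ bits per use. The last two blocks carry dummy messages, and the destinations decode backwards. In blocks $k+1$ and $k+2$, destination 3 observes

$$\sqrt y\big(\sqrt{q'}\xi_{1,k}+\sqrt q\,\xi_{2,k+1}\big)+Z,\qquad \sqrt xe^{j\theta/2}\big(\sqrt{q'}\xi_{2,k+1}+\sqrt q\,\xi_{1,k+2}\big)+Z'.$$

It already knows $\xi_{1,k+2}$. From the second observation it estimates $\xi_{2,k+1}$ linearly, with error variance $1/(1+xq')$. Subtracting the estimate from the first observation leaves $\xi_{1,k}$ in Gaussian noise of variance $1+yq/(1+xq')$. So it resolves $\rho_1$ bits per use.

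For $z\ge x$, dividing each codeword into two segments gives every convex combination $(\rho,\sigma)$ of the two pairs. Whenever $\rho\le\sigma$, we may take $a\Gamma=b(\sigma-\rho)$, or omit mode A if $a=0$. The sum rate is then at least

$$\min\{aT_0+2b\rho,\;aT_1+b(\rho+\sigma),\;aT_2+2b\sigma\}.\tag4$$

This proves (2).

Let $R^*$ be the right side of (3). Move from $(\rho_0,\sigma_0)$ towards $(\rho_1,\sigma_1)$, and stop as soon as the first entry of (4) is at least $R^*$. The second entry is at least $R^*$ along the whole segment. If $\rho\ge\sigma$, the first entry is at least the second. Hence $\rho\le\sigma$ at the stopping point.

If we stop at the start, the third entry is at least $R^*$ by definition. Otherwise the first entry equals $R^*$. The first and third entries add up to at least twice the second, so again the third is at least $R^*$. ∎

### C. Decoding Both Messages

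**Theorem IV.2.** *Let $x\le y$, and put*

$$D_1=2a\,\mathsf c(xP)+2b\,\mathsf c(wQ),\qquad D_2=a\,\mathsf c(SP)+b\,\mathsf c(xQ)+b\,\mathsf c(yQ).$$

*Then $C_{\rm sum}\ge\min\{D_1-\delta,D_2\}$. Here $\delta=a\log(1/a)$ if $a>0$ and $x+x^2<y<x+x^2/a$, and $\delta=0$ otherwise.*

*Proof.* Without cooperation, decoding both messages at both destinations gives

$$C_{\rm sum}\ge\min\{2\mathsf c(x),\mathsf c(S)\}.\tag5$$

By concavity, $D_2\le\mathsf c(S)$, and $D_1\le2\mathsf c(x)$ when $z\le x$. Also, $\mathsf c(S)\le2\mathsf c(x)$ when $y\le x+x^2$. So we may assume that $z>x$ and $y>x+x^2$.

In each block, give each source a shared message of rate $R'$ and an unshared message of rate $R''$. Index all its codewords by its new shared message and by both shared messages of the previous block. Index its mode A codeword also by the unshared message.

The listener decodes the new shared message if $R'\le b\,\mathsf c(zQ)$. Decoding backwards, each destination knows both new shared messages. It recovers all other indices if

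$$R''\le a\,\mathsf c(xP),\qquad2R''\le a\,\mathsf c(SP),\qquad 2R'+2R''\le D_2 .$$

For $a>0$ we have $P\le1/a$, and therefore $(1+xP)^2\le(1+SP)/a$. The factor $1/a$ is unnecessary when $y\ge x+x^2/a$. Thus $a\,\mathsf c(SP)\ge2a\,\mathsf c(xP)-\delta$, which proves the claim. ∎

## V. The Gaussian Model with Separated Gains

Call a sequence of channels *separated* if $x,y\to\infty$ and each of $x/y$, $x/z$, $y/z$, $x/y^2$ tends to $0$ or $\infty$. By passing to subsequences, Theorem III.1 follows from the next two statements. They are proved in Appendices A and B.

**Theorem V.1.** *Along a separated sequence, $C_{\rm sum}\ge\Phi-o(1)$.*

**Theorem V.2.** *Along a separated sequence, $C_{\rm sum}\le\Phi+o(1)$.*

The parameter $s$ has a concrete meaning in the codes. For $x>y$, it is the power of the private interference in mode A. For $x<y<z$, it is the interference power left after a destination combines its two observations. The converse shows that every code has an effective value of $s$.

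Fix $\eta\in(0,1/2)$. Call the parameters *regular* if they are admissible, $P,Q\ge\eta/2$, and $\eta\le s\le1/\eta$.

Any parameters become regular if we replace $P,Q$ by $(P+\eta)/(1+\eta)$ and $(Q+\eta)/(1+\eta)$, and project $s$ onto $[\eta,1/\eta]$. Each of $P$, $Q$, $s/(1+s)$ and $1/(1+s)$ falls by a factor of at most $1+\eta$. So restricting to regular parameters lowers $\Phi$ by $O(\eta)$.

In the appendices, $O(\cdot)$ has an absolute constant. For fixed $\eta$, the terms $o(1)$ are uniform over regular parameters and $\theta$. We let $\eta\to0$ last.

## Appendix A. Proof of Theorem V.1

Take regular parameters. Set $p=s/y$ if $x>y$, and $p=0$ otherwise. Put

$$P'=P-p,\qquad \nu=gP'/M,\qquad\nu'=mP'/M,\qquad \ell=2\log(\sqrt\nu-1).$$

Since $g/\max(x,y)\to1$, we have $\nu\to\infty$ and $\ell=\log\nu-o(1)$.

Given $\Gamma$, choose

$$R_V=\min(\Gamma,\ell),\qquad R_W=\min\{(\ell-R_V)/2,\ (\log\nu')^+\}.$$

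With $\tau=2^{R_W}$, choose $P_V=P'/\tau$ and $P_W=P'(1-1/\tau)$.

We check (1). Its first condition holds because $\tau=1$ or $\tau\le\nu'$. The second holds because $\tau(\tau+1)\le\nu$ and $g\le S$. The third and fourth follow from $R_V+R_W\le\log(\nu/\tau)$. The fifth follows from $R_V+2R_W\le\log\nu$ and $g\le S$. Hence the triple

$$T_0=2r+2\ell,\qquad T_1=2r+\ell,\qquad T_2=2r+2(\log\nu')^+$$

is supported.

**Region 1: $x/y\to\infty$.** Here $N=1+s$ and $M=1+s+xs/y$. Thus

$$r\ge\log\frac{xs}{y(1+s)},\qquad r+\ell=\log\frac{xP}{1+s}-o(1),\qquad T_2=2\log\frac{\max(M,yP')}{1+s}.$$

The three entries of (2) are therefore at least $u_4,u_2,u_3$, up to $o(1)$.

**Region 2: $y/x\to\infty$ and $z/y\to\infty$.** Here $r=0$, $\ell=\log(yP)-o(1)$ and $T_2\ge2\log(xP)$. The hypotheses of (3) hold. Choose $q=sxQ/y=o(Q)$ and $q'=Q-q$. Then

$$\rho_1\ge\log\frac{yQ}{1+s}-o(1),\qquad\sigma_1\ge\log\frac{zxsQ}{y}.$$

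Both sums $\rho_i+\sigma_i$ are at least $\log\frac{xzQ^2s}{1+s}-o(1)$. Since $zs/(1+s)\ge y$ eventually, the entries of (3) are at least $u_4,u_2,u_1$, up to $o(1)$.

**Region 3: $y/x\to\infty$ and $z/y\to0$.** Theorem IV.2 applies with $D_1\ge u_1$ and $D_2\ge u_2$. If $a\notin[\eta,1-\eta]$, then $\delta=O(\eta\log(1/\eta))$.

Suppose instead that $a\in[\eta,1-\eta]$ and $\delta\ne0$. Then $y<2x^2/\eta$ and $b\ge\eta/2$. Concavity gives $a\log P+2b\log(Q/2)\le0$, so eventually

$$u_2\le\log y-b\log\frac{y}{4x}\le\min\{\log y,\;2\log x\}.$$

This rate is achievable by (5). Letting $\eta\to0$ completes the proof. ∎

## Appendix B. Proof of Theorem V.2 and of the Converse of Theorem III.2

### 1. Two facts on Gaussian noise

For a vector in $\mathbb C^n$, let $h$ be its differential entropy minus $n\log(\pi e)$. Unit noise then has entropy zero, and a vector of average power $t$ has entropy at most $n\log t$. The symbols $Z,Z',Z''$ denote fresh unit noises.

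Let $X\in\mathbb C^n$ have average power at most $P$, and let $U$ be any side information. Put

$$F(\gamma)=\tfrac1n\,h(\sqrt\gamma X+Z\mid U).$$

The function $F$ is nondecreasing, $F(0)=0$, and

$$F(\gamma')-F(\gamma)\le\mathsf c(\gamma'P)-\mathsf c(\gamma P)\qquad(\gamma'\ge\gamma).\tag6$$

To see (6), note that an observation at SNR $\gamma'$ is equivalent to two with independent noises, at SNRs $\gamma$ and $\gamma'-\gamma$. After the first, linear estimation leaves an error of average power at most $P/(1+\gamma P)$.

**Lemma B.1.** *There is an $s\in[\eta,1/\eta]$ such that, for all $\gamma\ge0$,*

$$F(\gamma)-F(y)\le\log\frac{1+s\gamma/y}{1+s}+\mathsf c(\eta).$$

*Proof.* Costa's theorem [4] states that $t\mapsto2^{h(X+\sqrt tZ)/n}$ is concave on $t>0$ when $X$ has finite power and is independent of $Z$. Apply it given $U=u$. Its perspective

$$\phi_u(\gamma)=2^{h(\sqrt\gamma X+Z\mid U=u)/n}$$

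is then concave. It is also nondecreasing and at least 1. Its tangent at $y$ therefore gives

$$\phi_u(\gamma)\le\phi_u(y)(1-t_u+t_u\gamma/y)\qquad(\gamma\ge0)$$

for some $t_u\in[0,1)$. Take logarithms and average over $u$. By Jensen's inequality,

$$F(\gamma)-F(y)\le\log(1-t+t\gamma/y),\qquad t=\mathbb E\,t_U .$$

Project $t$ onto $[\eta/(1+\eta),1/(1+\eta)]$, and write the result as $s/(1+s)$. Both $t$ and $1-t$ fall by a factor of at most $1+\eta$. ∎

### 2. Bounds for all gains

Concatenate a given code with the copy in which the users exchange roles. The new code has the same sum rate, say $2R$. Its joint law is invariant under exchanging the users and the two halves.

Let $L$ be its length. It has $aL,bL,bL$ slots in modes A, B, C, and powers $P,Q$ with $aP+bQ\le1$. Superscripts select the slots of a mode. We omit the vanishing term in Fano's inequality, and all terms belonging to an empty mode. Let $W_i$ consist of the message and the private randomness of source $i$.

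Let $\Omega$ collect all outputs, at all nodes, in modes B and C. The inputs $X_i^A$ are functions of $(W_i,\Omega)$. The likelihood of $\Omega$ is a product of mode B factors, which depend on $(W_1,\Omega)$, and mode C factors, which depend on $(W_2,\Omega)$. Hence $W_1$ and $W_2$ are independent given $\Omega$, as in [14], [12]. The mode A noises are independent of $(W_1,W_2,\Omega)$.

Define

$$f(\gamma)=\frac{h(\sqrt\gamma X_1^A+Z\mid\Omega)}{aL},\qquad J=\frac{I(W_1;Y_3^A\mid\Omega)}{aL}.$$

By symmetry, $X_2^A$ gives the same function $f$. Conditioning also on $W_2$ shows that $J\le f(x)$.

We repeatedly use two observations. First, outputs have nonnegative entropy given $(W_1,W_2)$, by the chain rule in time. Second, $(W_2,Y_2^B)$ determines $X_2$, so given this pair the mode C outputs have entropy at most zero. Since $I(W_1;\Omega)\le I(W_1;\Omega\mid W_2)$, we obtain

$$LR\le h(\Omega\mid W_2)+aLJ,\qquad h(\Omega\mid W_2)\le bL\,\mathsf c((S+z)Q).\tag7$$

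Put $E=(\sqrt x+\sqrt y)^2\le2S$. Then $h(Y_4^A)\le aL\,\mathsf c(EP)$ and $h(Y_4^A\mid W_2,\Omega)=aLf(y)$. So, for any part $O$ of $\Omega$ that contains $(Y_4^B,Y_4^C)$,

$$LR\le I(W_2;O)+aL[\mathsf c(EP)-f(y)].\tag8$$

First let $O$ consist of both destinations' outputs in modes B and C. By symmetry and independence, $2I(W_2;O)\le I(W_1,W_2;O)\le2bL\,\mathsf c(SQ)$. Thus

$$R\le b\,\mathsf c(SQ)+a[\mathsf c(EP)-f(y)].\tag9$$

Next let $O=(Y_4^B,Y_4^C)$. Then

$$I(W_2;O)+h(\Omega\mid W_2)=h(O)+h(\Omega\setminus O\mid W_2,O)\le h(Y_4^C)+h(Y_2^B,Y_3^B,Y_4^B).$$

Add the first inequality of (7) to (8), and use $J\le f(x)$ and (6). This gives

$$2R\le a\big[\mathsf c(EP)+(\mathsf c(xP)-\mathsf c(yP))^+\big]+b\big[\mathsf c(xQ)+\mathsf c((S+z)Q)\big]\le v_2.\tag{10}$$

Now give destination 3 the genie signal $G=\sqrt\gamma X_1^A+Z'$. Then

$$aLJ\le aLf(\gamma)+h(Y_3^A\mid G,\Omega)-aLf(y).$$

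Given $\Omega$, the two inputs are independent. Subtracting conditional means and a linear estimate of $X_1^A$ from $Y_3^A$ therefore yields

$$J\le f(\gamma)-f(y)+\mathsf c\Big(yP+\frac{xP}{1+\gamma P}\Big).\tag{11}$$

With $\gamma=y$, inequalities (7) and (11) give $2R\le v_3$.

The other two bounds are cut-set bounds. The inequality $LR\le h(Y_2^B,Y_3\mid W_2)$ gives $2R\le v_1$. The inequality $2LR\le h(Y_3,Y_4)$ gives $2R\le v_4$. For the latter, let $H$ be the channel matrix and $K$ the average input covariance in mode A. Then

$$\det(I+HKH^*)=1+\operatorname{tr}(HKH^*)+\Delta\det K\le1+4SP+\Delta P^2.$$

This proves $C_{\rm sum}\le\overline C$.

Now take a separated sequence. All the bounds above remain valid with $P+\eta$ and $Q+\eta$ in place of $P$ and $Q$. Make this replacement. Dividing both by $1+\eta$ at the end restores admissibility at a cost $O(\eta)$. We write $\lesssim$ for inequality up to $O(\eta)+o(1)$. It remains to find one $s$ for which $2R\lesssim\min_ju_j$.

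### 3. Weak interference: $\kappa=x/y\to\infty$

Choose $s$ by applying Lemma B.1 to $f$. Taking $\gamma=0$ gives $f(y)\gtrsim\log(1+s)$. So (9) yields $2R\lesssim u_4$.

Taking $\gamma=\sqrt x$ in (11) and in the lemma gives

$$J\lesssim\log\frac{(1+s\sqrt x/y)(1+yP+\sqrt x)}{1+s}.$$

If $y/\sqrt x\to\infty$, the numerator is $yP(1+o(1))$. If $y/\sqrt x\to0$, it is

$$\kappa s\,(1+o(1))\Big(1+\frac{1+yP}{\sqrt x}\Big).$$

The last factor contributes $o(1)$ to $aJ$, because $aP\le2$. In both cases, (7) gives $2R\lesssim u_3$.

For $u_2$, put $A_i=\sqrt yX_i^A$, so that $Y_3^A=\sqrt\kappa e^{j\theta/2}A_1+A_2+Z_3$. Let

$$\epsilon=\kappa^{-1/4},\qquad\gamma=1+(1+s)^2/\epsilon^2,\qquad\zeta=s^2+\epsilon^2 .$$

Give destination 3 the two signals

$$G_1=A_1+Z'/\sqrt\gamma,\qquad G_2=A_2-sZ_3+\epsilon Z''.$$

Given $\Omega$, the signal $G_2$ is independent of $(A_1,G_1)$. Hence

$$aLJ\le aLf(\gamma y)+h(Y_3^A\mid G_1,G_2,\Omega)-h(A_2+Z_3,G_2\mid\Omega)+h(G_2\mid\Omega).$$

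We treat the three entropies in turn.

- The vector $Y_3^A-\sqrt\kappa e^{j\theta/2}G_1-G_2$ is pure noise of variance $\kappa/\gamma+\gamma\epsilon^2$. So the first entropy is at most $aL\log(\kappa/\gamma+\gamma\epsilon^2)$.
- A transformation of determinant one maps $(A_2+Z_3,G_2)$ to $(A_2+Z_3,(1+s)A_2+\epsilon Z'')$. These observations of $A_2$ have independent noises and total SNR $\gamma$. So the second entropy equals $aL[f(\gamma y)+\log\epsilon^2]$.
- The third entropy equals $aL[f(y/\zeta)+\log\zeta]$.

The terms $f(\gamma y)$ cancel. By Lemma B.1,

$$J\le\log\Big(\frac{\kappa}{\gamma\epsilon^2}+\gamma\Big)+f(y)+\log\frac{\zeta+s}{1+s}+\mathsf c(\eta)\lesssim f(y)+\log\frac{\kappa s}{(1+s)^2}.$$

The last step uses $\gamma\epsilon^2\ge(1+s)^2$, $\gamma=o(\kappa)$ and $\zeta=s^2+o(1)$. Substitute this in (7) and add (9). The terms $f(y)$ cancel, and $2R\lesssim u_2$.

### 4. Strong interference: $y/x\to\infty$

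The bound $2R\le v_1$ gives $2R\lesssim u_1$ for every $s$.

If $z/y\to0$, the first inequality in (10) gives $2R\lesssim u_2$. With $s=\eta$ we also have $u_2\lesssim u_4$, which finishes this case.

Suppose that $z/y\to\infty$, and put $n=bL$. Define

$$O_\gamma=(\sqrt\gamma X_1^B+Z,\;Y_4^C),\qquad\psi(\gamma)=\tfrac1n\,h(O_\gamma\mid W_2).$$

The sources never observe the destinations' noises. So $O_y$ has the same joint law with $(W_1,W_2)$ as $(Y_4^B,Y_4^C)$, and it can be used in (8). Choose $s$ by applying Lemma B.1 to $\psi-\psi(0)$, with $U=(W_2,Y_4^C)$.

*The bound $u_4$.* We estimate $I(W_2;O_y)=h(O_y)-n\psi(y)$ in two ways. Directly,

$$I(W_2;O_y)\le n[\mathsf c(xQ)+\mathsf c(yQ)-\psi(y)].\tag{12}$$

Both components of $O_x$ are observed at SNR $x$. By symmetry, $h(O_x\mid W_1)=n\psi(x)$. Therefore

$$h(O_x)=I(W_2;O_x)+n\psi(x)\le I(W_2;O_x\mid W_1)+n\psi(x)\le2n\psi(x).$$

Applying (6) with $U=Y_4^C$ now gives

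$$I(W_2;O_y)\le n[\mathsf c(yQ)-\mathsf c(xQ)+2\psi(x)-\psi(y)].\tag{13}$$

Average (12) and (13), and use the lemma:

$$\tfrac1nI(W_2;O_y)\le\mathsf c(yQ)+\psi(x)-\psi(y)\lesssim\log\frac{yQ}{1+s}.$$

Since $f(y)\ge0$, inequality (8) gives $2R\lesssim u_4$.

*The bound $u_2$.* Subtracting multiples of $Y_2^B$ from the other mode B outputs shows that

$$h(\Omega\mid W_2)\le h(Y_2^B\mid W_2)+n[\mathsf c(x/z)+\mathsf c(y/z)].$$

The noise $Z_2$ may depend on $X_1^B$, because source 2 can report it back. We remove this dependence by adding more noise. Put $\lambda=(z/y)^{1/4}$ and

$$\widetilde Y=(\sqrt zX_1^B+\lambda Z')+(Z_2+\sqrt\lambda Z'').$$

Adding independent noise does not decrease entropy. Revealing the two summands separately does not decrease information. Hence

$$\begin{aligned}
h(Y_2^B\mid W_2)&\le n\log(\lambda^2+\lambda)+I(X_1^B,Z_2;\widetilde Y\mid W_2)\\
&\le n\log(\lambda^2+\lambda)+I(X_1^B;\sqrt zX_1^B+\lambda Z'\mid W_2)+n\,\mathsf c(1/\lambda)\\
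&\le n\big[2\log(1+\lambda)+\psi(z/\lambda^2)\big].
\end{aligned}$$

The last step uses the fact that $Y_4^C$ adds nonnegative conditional entropy. Both $\lambda$ and $z/(y\lambda^2)$ tend to infinity, so the lemma gives

$$\tfrac1nh(\Omega\mid W_2)\lesssim\psi(y)+\log\frac{zs}{y(1+s)}.$$

Substitute this in (7), with $J\le f(x)\le f(y)$. Add (8), estimated by (12). Both $\psi(y)$ and $f(y)$ cancel, leaving

$$2R\lesssim a\log(yP)+b\log\frac{xzQ^2s}{1+s}\le u_2 .$$

Letting $\eta\to0$ completes the proof. ∎

## Appendix C. Proof of Corollary III.1

First assume that $\beta\notin\{1,\alpha\}$, so that Theorem III.1 applies. For regular parameters, $u_j$ equals $l_j(b)\log x$, plus a bounded term that does not depend on $x$, plus $o(1)$. With $\beta'=\max(1,\beta)$, the lines are

$$\begin{aligned}
\alpha<1:&\quad l_2=a(2-\alpha)+b(1+\beta'),\quad l_3=2a\max(\alpha,1-\alpha)+2b\beta',\quad l_4=2(a+b);\\
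\alpha>1:&\quad l_1=2a+2b\beta',\quad l_2=a\alpha+b(1+\max(\alpha,\beta)),\quad l_4=2\alpha(a+b).
\end{aligned}$$

For $\alpha<1/2$, the maximum in $u_3$ may be replaced by $xs/y$ at a cost $o(1)$, because $aP\le1$. In that case $u_2=(u_3+u_4)/2+o(1)$.

In every listed region, $\min_jl_j$ has a unique maximizer $b^*\in[0,1/2]$. Near-optimal parameters therefore satisfy $b\to b^*$.

*Part 1.* Here $b^*=0$. One line is both minimal at zero and strictly decreasing. It is $l_3$ for $\alpha<2/3$, $l_2$ for $2/3\le\alpha\le2$, and $l_1$ for $\alpha>2$.

At $b=0$ and $P=1$, the supremum of its bounded term is $\sup_s\log(s/(1+s)^2)=-2$ for $2/3\le\alpha<1$, and zero otherwise. The other $u_j$ do not lower this value. At the tie $\alpha=2/3$, take $s=1$. At the tie $\alpha=2$, both constants are zero.

The capacity is nondecreasing in $z$, since a listener can add noise. So the values $\beta=1$ and $\beta=\alpha$ below $\beta_0$ follow by comparison with nearby values of $\beta$.

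*Part 2.* Here $b^*=1/2$, and only the increasing line $l_1$ is minimal there. Taking $Q=2$ gives the constant 1.

*Part 3.* Two lines with slopes of opposite signs cross at the tabulated $b^*$. The third line is strictly larger there, except in row I with $\alpha<1/2$, where it is their average.

In that exceptional case, give $u_3$ and $u_4$ the weights $\mu$ and $1-\mu$. Otherwise, give $u_2$ the weight $2\mu$, and give the weight $1-2\mu$ to $u_4,u_3,u_4,u_1$ in rows I, II, III, IV, respectively. The tabulated $\mu$ makes the slopes cancel. The weighted average is

$$d\log x+2a(1-\mu)\log P+2b\log Q+\Theta(s)+o(1),\tag{14}$$

where $\Theta$ is as follows.

- In rows I and II, $\Theta(s)=2a[\mu\log s-\log(1+s)]$.
- In row III, $\Theta(s)=2b[\mu\log s-(1-\mu)\log(1+s)]$.
- In row IV, $\Theta(s)=0$ if $\beta<\alpha$, and $\Theta(s)=2b\mu\log(s/(1+s))$ if $\beta>\alpha$.

For $0<t<1$, we have $\max_s[t\log s-\log(1+s)]=-H_2(t)$. Hence $\sup_s\Theta=-\Pi$. The best powers are $P=(1-\mu)/\chi$ and $Q=1/\chi$. Since the minimum is at most the average (14), this proves the upper bound.

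For the lower bound, take these powers and a fixed $s$ close to optimal. Move $b$ from $b^*$ by $O(1/\log x)$ so that the two crossing $u_j$ agree up to $o(1)$. Rescale the powers by $1+o(1)$ to keep them admissible. The minimum then equals (14) up to $o(1)$. ∎

## Appendix D. Achievability in Theorem III.2

Fix an admissible tuple. Put $t=m/\max(x,y)$, and choose

$$p=\min\Big\{P,\frac{(x-y)^+}{yS}\Big\},\qquad P_W=P_V=\frac{P-p}2 .$$

Write $B(k)=\log((M+kP_W)/N)$. We have $N\le2/(1+t)$, and $M+kP_W\ge1+kP/2$ for $0\le k\le2S$.

Given $\Gamma$, the nonnegative rates

$$R_V=\min\{\Gamma,B(g)-r\},\qquad R_W=\min\Big\{B(m)-r,\ \frac{B(S)-r-R_V}2,\ B(g+m)-r-R_V\Big\}$$

satisfy (1). Since $B(g)+B(m)-r\ge B(g+m)$, they support the triple

$$T_0=\min\{B(S)+B(g),\,2B(g+m)\},\qquad T_1=r+B(S),\qquad T_2=2B(m).$$

From $|x-y|\le\sqrt\Delta\le S$, we obtain

$$\begin{gathered}
(1+t)^2(S+g)\ge2S,\qquad(1+t)(g+m)\ge\sqrt\Delta,\\
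(1+t)^2(g+m)\ge(1-t+2t^2)S\ge\tfrac78S .
\end{gathered}$$

Expanding the products shows that $2^{T_0}\ge(4+\frac72SP+\Delta P^2)/16$. As $\log(128/7)<4.2$,

$$T_0\ge\mathsf c(4SP+\Delta P^2)-4.2 .$$

**Region 1: $x\ge y$.** Here $N\le2$ and $M=\min(1+SP,x/y)\ge(1+xP)/(1+yP)$. Also $M+yP_W\ge(1+M+yP)/2$. Hence

$$T_1\ge\mathsf c(2SP)+\mathsf c(xP)-\mathsf c(yP)-4,\qquad T_2\ge2\,\mathsf c\Big(yP+\frac{xP}{1+yP}\Big)-4 .$$

Moreover, $\rho_0\ge\mathsf c(SQ)-1$ and $\sigma_0\ge\mathsf c((S+z)Q)-\log3$. Since $a+2b=1$, the entries of (2) are at least $v_4,v_2,v_3$ minus $4.2$.

**Region 2: $x<y$ and $z\le y$.** In Theorem IV.2, we have $D_1-\delta\ge v_1-2$ and $D_2\ge v_2-a-b\log3$.

**Region 3: $x<y<z$.** Here $r=0$ and $B(k)=\mathsf c(kP/2)$. Lower $T_1$ to $\min\{B(S),B(g+m)\}$. The hypotheses of (3) then hold. Since $g+m\ge7S/32$,

$$T_1\ge\mathsf c(2SP)-4.2,\qquad T_2\ge2\,\mathsf c(xP)-2 .$$

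Choose $q'=Q/2$ and $q=\min\{Q/2,(1+xQ/2)/y\}$. Then $\rho_1\ge\mathsf c(yQ/4)\ge\mathsf c(SQ)-3$ and $\sigma_0\ge\mathsf c((x+z)Q)-1$.

Depending on the value of $q$, the quantity $2^{\rho_1+\sigma_1}$ is at least $(1+xQ/4)(1+zQ/2)$ or at least $(1+xQ/2)(1+zQ/4)$. So, for both $i=0$ and $i=1$,

$$\rho_i+\sigma_i\ge\mathsf c(xQ)+\mathsf c((S+z)Q)-\log24 .$$

The entries of (3) are therefore at least $v_4,v_2,v_1$ minus $4.2$. ∎
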